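# The Accuracy of Event-Based ADMM on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-based ADMM, a distributed optimization method in which an agent transmits only after its variable has moved by more than a threshold. For a smooth and strongly convex loss with condition number $\kappa$, Er, Trimpe and Muehlebach showed that communication errors of size $\Delta$ leave a solution error of order at most $\kappa\Delta$. We analyze the same algorithm when the loss is only smooth, or only strongly convex, and we require no growth condition. Up to absolute constants and one additive term, arbitrary time-varying errors do no more harm than a constant linear perturbation of the objective. The effect of such a perturbation is also a lower bound on every instance, and the additive term is necessary in the worst case. Under quadratic growth, we obtain an accelerated linear rate and an error of order $\sqrt\kappa\,\Delta$. This order is optimal even for strongly convex quadratics.

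## 1 Introduction

In distributed learning, several agents fit one model to data that they keep locally. Messages are often more expensive than computation, so it is attractive to transmit only when a variable has changed appreciably (Miskowicz, 2006). Every agent then works with slightly outdated information. Choosing the threshold requires knowing how strongly the algorithm amplifies these errors.

Er et al. (2024) study this question for the over-relaxed alternating direction method of multipliers (ADMM), applied to
$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c. \tag{1}$$
They assume that $f$ is $m$-strongly convex and $L$-smooth, $g$ is convex, $A$ is invertible, and $B$ has full column rank. With $\underline\sigma,\bar\sigma$ the extreme singular values of $A$, they set
$$\kappa=\frac{L\bar\sigma^2}{m\underline\sigma^2},\qquad \rho=\frac{\kappa^\epsilon\sqrt{mL}}{\underline\sigma\,\bar\sigma}, \tag{2}$$
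where $\rho$ is the step-size and $\epsilon\ge0$. For sufficiently large $\kappa$ and relaxation $\alpha\in(0.675,\,1+\sqrt{1-1/\sqrt\kappa})$, their Theorem 4.1 bounds the primal-dual state $\xi_k$ by
$$|\xi_k-\xi_*|^2\le\kappa_P|\xi_0-\xi_*|^2\Big(1-\frac{\alpha}{4\kappa^{\epsilon+1/2}}\Big)^{2k}+\frac{60\,\kappa^{2+2\epsilon}}{\alpha(1-|\alpha-1|)}\Delta^2, \tag{3}$$
with an explicit constant $\kappa_P$.

Two questions remain. The first is whether the amplification factor in (3) is the true one. The second is what happens for problems such as underdetermined LASSO, where $f$ has flat directions and the solution need not be unique. We answer both without changing the algorithm. Like Er et al., we treat it as a dynamical system with disturbances. The new ingredient is a Lyapunov function that compares the state with a moving average of earlier iterates.

**Related Work:** Accelerated rates for exact ADMM with smooth and strongly convex $f$ were obtained by Nishihara et al. (2015) and, in tight form, by Giselsson and Boyd (2017). Er et al. (2025) transfer a known nominal rate to a disturbed algorithm through a Lipschitz Lyapunov function. We use the same transfer principle, but we first have to establish the nominal behavior and control the Lipschitz constant.

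A second line of work replaces strong convexity by an error bound. If the distance to the fixed points is at most $\Gamma$ times the residual, an averaged iteration converges with factor $1-\Theta(1/\Gamma^2)$, and the square is necessary in general (Peña et al., 2021; van Treek et al., 2025). For ADMM, $\Gamma$ can be of order at least $\sqrt\kappa$ for every step-size, so this route does not give acceleration. Better dependence on regularity constants has been obtained by adding restarts with averaging or anchoring (Applegate et al., 2023; Fercoq, 2023; Ding et al., 2026). We need no such modification.

A third line concerns inexact iterations. Summable errors are covered by Eckstein and Bertsekas (1992) and Liang et al. (2016), and summable thresholds remain in use for event-triggered ADMM (Jia et al., 2026). Bastianello et al. (2023) allow persistent errors under an error bound. We allow persistent errors without one.

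**Contributions:**

**(i)** We bound the error of every iterate for all $\rho>0$ and $\alpha\in(0,2)$. Either smoothness or strong convexity of $f$ suffices, and in the second case $A$ is arbitrary (Thm. 4.1).

**(ii)** Under quadratic growth, we recover the order of the rate in (3) and reduce the last term from order $\kappa^{2+2\epsilon}\Delta^2$ to order $\kappa^{1+2\epsilon}\Delta^2$, for all $\kappa\ge1$.

**(iii)** We prove lower bounds for each individual instance. They also show that quadratic growth is necessary for any bound of the form (3) (Thm. 4.2).

**Outline:** Sec. 2 presents the result for consensus problems. Sec. 3 describes the general algorithm as a dynamical system, and Sec. 4 states the main theorems. Sec. 5 gives examples. The proofs are in Apps. A–D.

## 2 Event-Based Consensus Learning

Consider $N$ agents and a server that minimize
$$\phi(z)=\frac1N\Big(\sum_{i=1}^Nf^i(z)+g(z)\Big).$$
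For $\alpha=1$, Algorithm 1 of Er et al. (2024) performs the updates
$$\begin{aligned}
x^i_{k+1}&=\arg\min_x\ f^i(x)+\tfrac\rho2|x-\hat z^i_k+u^i_k|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\tfrac{N\rho}2|z-\hat\zeta_k|^2,\\
u^i_{k+1}&=u^i_k+x^i_{k+1}-\hat z^i_{k+1}.
\end{aligned}$$
Here $\hat z^i_k$ is agent $i$'s copy of $z_k$, with $\hat z_0^i=z_0$, and $\hat\zeta_k$ is the server's estimate of $\zeta_k=\frac1N\sum_i(x^i_{k+1}+u^i_k)$. The protocol guarantees bounds $|\hat z^i_k-z_k|\le\Delta^z$ and $|\hat\zeta_k-\zeta_k|\le\Delta^\zeta$.

Accuracy will be governed by the following quantity. For a closed proper convex function $\varphi$ that has a minimizer, define its *tilt radius*
$$\omega_\varphi(\delta):=\sup\big\{\operatorname{dist}(p,\arg\min\varphi)\ :\ \nu\in\partial\varphi(p),\ |\nu|\le\delta\big\}\in[0,\infty].$$
It measures how far a minimizer can move when a linear function of slope at most $\delta$ is added to $\varphi$. We say that $\varphi$ has *$\mu$-quadratic growth* if $\varphi-\min\varphi\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min\varphi)^2$.

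The next result is a special case of Thm. 4.1.

**Corollary 2.1.** *Let each $f^i$ be convex and $L$-smooth, let $g$ be closed, proper and convex, and let $\phi$ have a minimizer $z_*$. Put $u^i_*=-\nabla f^i(z_*)/\rho$ and*
$$\bar D_k^2=\operatorname{dist}(z_k,\arg\min\phi)^2+\frac1N\sum_{i=1}^N|u^i_k-u^i_*|^2.$$
*Then, for all $k\ge1$,*
$$\bar D_{k+1}\le2\,\omega_\phi(\rho\bar\delta_k)+9\max\{1,L/\rho\}\,\bar\delta_k,\qquad\bar\delta_k=\frac{23\bar D_0}{k}+81(\Delta^z+\Delta^\zeta).$$
*If $\phi$ has $m$-quadratic growth, $\kappa=L/m\ge1$ and $\rho=\sqrt{mL}$, then also*
$$\bar D_k\le3\Big(1-\frac1{62\sqrt\kappa}\Big)^k\bar D_0+570\sqrt\kappa\,(\Delta^z+\Delta^\zeta).$$

No similarity between the local losses is required, and the constants do not depend on $N$.

## 3 Event-Based ADMM as a Disturbed Dynamical System

We return to (1). Let $r=Ax$ and $s=Bz$, and define
$$F(s)=\rho^{-1}\inf\{f(x):Ax=c-s\},\qquad G(s)=\rho^{-1}\inf\{g(z):Bz=s\}.$$
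The primal problem is to minimize $F+G$, and the dual problem is to minimize $F^*(u)+G^*(-u)$. We denote their solution sets by $S_*$ and $U_*$.

**Assumption 3.1.** The functions $f,g$ are closed, proper and convex, and $B$ has full column rank. There is a saddle point, that is, a pair $(s_*,u_*)$ with $u_*\in\partial F(s_*)$ and $-u_*\in\partial G(s_*)$.

**Assumption 3.2.** One of the following holds.

- **(a)** $f$ is $L$-smooth and $A$ is invertible. We then set $\ell=L/(\rho\underline\sigma^2)$ and $J=F+G$.
- **(b)** $f$ is $m$-strongly convex, possibly nonsmooth, and $A$ is arbitrary. We then set $\ell=\rho\bar\sigma^2/m$ and $J(u)=F^*(u)+G^*(-u)$.

In both cases, $F$ and $G$ are closed, proper and convex, and the saddle points form the set $S_*\times U_*$. In case (a), $F$ is $\ell$-smooth. In case (b), $F^*(u)=\langle u,c\rangle+\rho^{-1}f^*(-\rho A^\top u)$ is $\ell$-smooth.

Algorithm 2 of Er et al. (2024) has one agent for each of $r$, $s$ and the scaled multiplier $u$. A hat denotes a received copy, and the superscript names the receiver. The updates are
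$$\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\tfrac\rho2|Ax+\hat s^r_k-c+\hat u^r_k|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\tfrac\rho2|\alpha\hat r^s_{k+1}-(1-\alpha)s_k+Bz-\alpha c+\hat u^s_k|^2,\\
u_{k+1}&=u_k+\alpha\hat r^u_{k+1}-(1-\alpha)\hat s^u_k+\hat s^u_{k+1}-\alpha c,
\end{aligned}\tag{4}$$
with $\hat s^u_0=s_0$. We allow any $u_0$.

Write $\varepsilon^{rs}_k=\hat r^s_k-r_k$, and similarly for the other five links. We say that the errors have *level* $\Delta=\Delta^r+\Delta^s+\Delta^u$ if, for all $k$,
$$|\varepsilon_k^{rs}|,|\varepsilon_k^{ru}|\le\Delta^r,\qquad|\varepsilon_k^{sr}|,|\varepsilon_k^{su}|\le\Delta^s,\qquad|\varepsilon_k^{ur}|,|\varepsilon_k^{us}|\le\Delta^u.$$
In the event-based protocol, an agent sends an increment whenever its variable differs from the last transmitted value by more than a threshold. If lost increments have norm at most $\bar\chi$ and copies are reset every $T$ steps, each error is at most the threshold plus $T\bar\chi$. Thus $\Delta$ is the same quantity as in (3).

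We measure progress by
$$D_k:=\operatorname{dist}(\xi_k,S_*\times U_*),\qquad\xi_k=(s_k,u_k).$$
Exact ADMM is a Douglas–Rachford iteration (Eckstein and Bertsekas, 1992). With $R_F=2\operatorname{prox}_F-I$ and $R_G=2\operatorname{prox}_G-I$, the relevant nonexpansive map and distance are
$$\mathcal T=\big(1-\tfrac\alpha2\big)I+\tfrac\alpha2R_FR_G,\qquad d(v)=\operatorname{dist}(v,S_*-U_*).$$
A suitable choice of state combines the six errors into one additive disturbance.

**Proposition 3.3.** *Let Assumptions 3.1 and 3.2 hold, let $\alpha\in(0,2]$, and let the errors have level $\Delta$. The state $v_k:=\hat s^u_k-u_k$ satisfies $d(v_1)\le\sqrt2D_0+5\alpha\Delta$ and, for all $k\ge1$,*
$$|v_{k+1}-\mathcal Tv_k|\le5\alpha\Delta,\qquad D_k\le d(v_k)+6\Delta.$$

## 4 Convergence and Accuracy Analysis

The main result is proved in Apps. B and C.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $\rho>0$ and $\alpha\in(0,2)$, and put*
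$$K=\max\{\ell,\ 1/(2-\alpha)\}.$$
*For all errors of level $\Delta$ and all $k\ge1$, the iterates (4) satisfy*
$$D_{k+1}\le2\,\omega_J(\delta_k)+9K\delta_k,\qquad\delta_k=\frac{23D_0}{\alpha k}+81\Delta. \tag{5}$$
*If $J$ has $\mu$-quadratic growth with $\mu>0$, and $\bar K=\max\{K,1/\mu\}$, then also*
$$D_k\le3\Big(1-\frac{\alpha}{62\bar K}\Big)^kD_0+570\,\bar K\Delta. \tag{6}$$

For the converse, fix the problem, $\rho$ and $\alpha$. Let $D_\infty(\Delta)$ be the supremum of $\limsup_kD_k$ over all initial conditions and all errors of level $\Delta$.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\rho>0$ and $\alpha\in(0,2)$. For every $\Delta>0$,*
$$\omega_J(\Delta)\ \le\ D_\infty(\Delta)\ \le\ 2\,\omega_J(82\Delta)+738\,K\Delta. \tag{7}$$
*If $A$ is invertible, the lower bound already holds for runs of the event-based protocol without losses or resets.*

*Moreover, let $\mu_*\in[0,\infty]$ be the best quadratic growth constant of $J$. Then $\sup_{\Delta>0}D_\infty(\Delta)/\Delta\ge1/(2\mu_*)$. If error-free ADMM satisfies $D_n\le D_0/2$ for all initial conditions, then $n\ge1/(4\alpha\mu_*)$.*

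When (a) and (b) both hold, $\mathcal T$ is a contraction and smaller constants are available. The next bound is a direct consequence of Prop. 3.3 and the contraction estimate of Giselsson and Boyd (2017). We record it for comparison with (3).

**Proposition 4.3.** *Let Assumption 3.1 and both parts of Assumption 3.2 hold. Let $\rho$ be given by (2) with $\epsilon\in\mathbb R$, let $\alpha\in(0,2]$, and put $K_0=\kappa^{1/2+|\epsilon|}$. For all errors of level $\Delta$,*
$$D_k\le\sqrt2\Big(1-\frac{\alpha}{1+K_0}\Big)^kD_0+(5K_0+11)\Delta.$$

Several consequences deserve mention.

**(i)** In case (a), suppose only that the objective of (1) exceeds its minimum by at least $\frac m2\operatorname{dist}(x,X_*)^2$ on the feasible set, where $X_*$ is the set of optimal $x$ and $m\le L$. Then $J$ has quadratic growth with $\mu=m/(\rho\bar\sigma^2)$. The parameters allowed in (3) satisfy $2-\alpha\ge1/(2\sqrt\kappa)$, so $\bar K\le2\kappa^{1/2+\epsilon}$. Hence (6) gives the same order of rate as (3) without strong convexity, and its bound on the limiting distance is smaller by a factor of order $\sqrt\kappa$.

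**(ii)** Without quadratic growth, Thm. 4.2 rules out both a global linear rate of the form (3) and an error bound proportional to $\Delta$ for all $\Delta$. If $0<\mu_*\le1/K$, the halving time and the amplification factor given by (6) are optimal *for that instance*, up to absolute constants.

**(iii)** In case (a), the step-size balances the two terms of (7). Put $L_A=L/\underline\sigma^2$ and $\delta=82\Delta$. Let $R\ge\delta$ be such that every feasible point of (1) with objective gap at most $L_A\delta^2$ satisfies $\operatorname{dist}(Bz,S_*)<R$. Then $\alpha=1$ and $\rho=L_A\delta/R$ give $D_\infty(\Delta)\le11R$ (App. C). The tuned method is therefore as accurate as an objective gap of order $L_A\Delta^2$ would guarantee.

**(iv)** If $\arg\min J$ is bounded and the errors tend to zero, then $D_k\to0$ (App. C). Neither summability nor an added regularizer is needed.

## 5 Examples

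**Strongly convex quadratics.** Let $A=-I$, $B=I$, $c=0$ and $f(x)=\frac m2x_1^2+\frac L2x_2^2$, and let $g$ be the indicator function of $\{z_2=0\}$. Consider the two initial states
$$s_0=\big((1+\rho/m)\Delta,\,0\big),\ u_0=0\qquad\text{and}\qquad s_0=0,\ u_0=\big(0,\,(1+L/\rho)\Delta\big).$$
Both satisfy $-u_0\in\partial G(s_0)$ and $|s_0-\operatorname{prox}_F(s_0+u_0)|=\Delta$. By Lemma D.1, the protocol can stay at either state forever. Hence $D_\infty(\Delta)\ge(K_0+1)\Delta$, and the limiting error in Prop. 4.3 is tight within a factor of eight. No step-size achieves a smaller order than $\sqrt\kappa\,\Delta$. Since $\omega_J(\delta)=\rho\delta/m$, letting $\rho\to0$ also shows that the term of order $\ell\Delta$ in (7) is necessary.

**Relaxation close to two.** In dimension one, take the same constraint, $f=0$, and $g$ the indicator function of $\{0\}$. Then $\omega_J\equiv0$. If the only error is $\varepsilon_k^{ru}=(-1)^k\Delta$, then $u_{k+1}=(1-\alpha)u_k+\alpha\varepsilon^{ru}_{k+1}$. This recursion has the solution $u_k=(-1)^k\alpha\Delta/(2-\alpha)$, so the second entry in the definition of $K$ is also necessary.

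**LASSO.** Let the $f^i$ in Sec. 2 be least-squares losses of any rank, and let $g=\lambda|\cdot|_1$. Then $(\partial\phi)^{-1}$ is a polyhedral multifunction and hence locally upper Lipschitz (Robinson, 1981). This means that $\omega_\phi(\delta)\le\Gamma\delta$ for some $\Gamma\ge1/L$ and all small $\delta$. For small errors and $\rho=\sqrt{L/\Gamma}$, Cor. 2.1 gives a limiting error of order $\sqrt{L\Gamma}\,(\Delta^z+\Delta^\zeta)$.

**Flat minima.** In case (a), suppose that the objective gap is at least a positive multiple of $\operatorname{dist}(s,S_*)^\beta$ whenever this distance is small, with $\beta>2$. Point (iii) then gives the limiting error $\mathcal O(\Delta^{2/\beta})$ with a step-size of order $\Delta^{1-2/\beta}$.

## 6 Conclusion

When $f$ is smooth or strongly convex, the accuracy of event-based ADMM is determined by the tilt radius of the primal or dual objective, up to the constants and the additive term in (7). Linear convergence with a proportional error holds exactly under quadratic growth, and the optimal amplification factor is of order $\sqrt\kappa$.

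**Limitations:** The constants in Thm. 4.1 are not optimized. The term $K\Delta$ is necessary in the worst case, but need not be on every instance. The lower bounds choose $u_0$ freely and do not use resets. As in (3), subproblems are solved exactly and packet losses enter through the bound $T\bar\chi$. We do not bound the number of messages.

**Discussion:** The upper bounds use only the size of the errors. They therefore also cover randomized triggering and quantization with bounded error.

## A Derivation of the Dynamical System

We use standard facts from convex analysis (Bauschke and Combettes, 2017): firm nonexpansiveness of proximal maps, Moreau's identity $\operatorname{prox}_F+\operatorname{prox}_{F^*}=I$, and the subdifferential sum rule when one summand is finite everywhere. In particular, $R_F$, $R_G$ and
$$\Lambda(v):=(\operatorname{prox}_Gv,\ \operatorname{prox}_Gv-v)$$
are nonexpansive. Every saddle point satisfies $\Lambda(s_*-u_*)=(s_*,u_*)$ and $R_F(s_*+u_*)=s_*-u_*$.

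**Proof of Prop. 3.3.** Put $t_k=c-r_k$. Since $u_k=s_k+\varepsilon_k^{su}-v_k$, the updates (4) become
$$\begin{aligned}
t_{k+1}&=\operatorname{prox}_F\big(2s_k-v_k+\varepsilon^{su}_k+\varepsilon^{sr}_k+\varepsilon^{ur}_k\big),\\
v_{k+1}&=v_k-\alpha(s_k-t_{k+1})-\alpha(\varepsilon^{su}_k+\varepsilon^{ru}_{k+1}),\\
s_{k+1}&=\operatorname{prox}_G(v_{k+1}+\eta_{k+1}),
\end{aligned}$$
where
$$\eta_{k+1}=\alpha(\varepsilon^{ru}_{k+1}-\varepsilon^{rs}_{k+1})-(1-\alpha)\varepsilon^{su}_k-\varepsilon^{us}_k,\qquad|\eta_{k+1}|\le4\Delta^r+\Delta^s+\Delta^u.$$
The first two updates give, for all $k\ge0$,
$$\Big|v_{k+1}-\big(1-\tfrac\alpha2\big)v_k-\tfrac\alpha2R_F(2s_k-v_k)\Big|\le\alpha(\Delta^r+3\Delta^s+\Delta^u). \tag{8}$$

For $k\ge1$, we have $|s_k-\operatorname{prox}_Gv_k|\le|\eta_k|$. Replacing $2s_k-v_k$ by $R_Gv_k$ in (8) therefore costs at most $\alpha|\eta_k|$, and $|v_{k+1}-\mathcal Tv_k|\le5\alpha\Delta$ follows.

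For $k=0$, we have $v_0=s_0-u_0$ and $2s_0-v_0=s_0+u_0$. If $(s_*,u_*)$ is the saddle point nearest to $\xi_0$, these vectors lie within $\sqrt2D_0$ of $s_*-u_*$ and $s_*+u_*$, respectively. Hence (8) gives the bound on $d(v_1)$.

Finally, for $k\ge1$, the state $\xi_k=(s_k,\,s_k-v_k+\varepsilon_k^{su})$ lies within $\sqrt2|\eta_k|+\Delta^s\le6\Delta$ of $\Lambda(v_k)$. The latter lies within $d(v_k)$ of $S_*\times U_*$. ∎

## B The Lyapunov Function

The following result says that a step either decreases a Lyapunov function or ends near an approximate minimizer of $J$.

**Theorem B.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\alpha$ and $K$ be as in Thm. 4.1. There is a $\sqrt3$-Lipschitz function $Y$ with $d\le Y\le\sqrt3\,d$ and the following property. For every $v$, there are $\gamma\ge0$ and a point $p$ with $J(p)-\min J\le\gamma$ such that*
$$Y(\mathcal Tv)^2+\alpha\gamma\le Y(v)^2, \tag{9}$$
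$$Y(\mathcal Tv)\le\operatorname{dist}(p,\arg\min J)+4\sqrt{K\gamma}. \tag{10}$$

Smoothness directly damps only the gradient $\nabla F$. We pass this damping on to the rest of the state by testing the subgradient inequality against an exponential moving average. This device is in the spirit of Zames–Falb multipliers (Zames and Falb, 1968; Lessard et al., 2016) and hypocoercivity (Villani, 2009). The resulting function $E$ resembles the smoothed gap used by Fercoq (2023).

**Proof.**

*Step 1: Normalization.* Case (b) reduces to case (a) by the self-duality of Douglas–Rachford splitting (Eckstein, 1989). Indeed, let $F'=F^*$ and $G'=G^*(-\,\cdot)$. Moreau's identity gives $R_{G'}(-v)=R_Gv$ and $R_{F'}=-R_F$, so the corresponding map satisfies $\mathcal T'(-v)=-\mathcal Tv$. The pair $(F',G')$ has the saddle set $U_*\times S_*$, the function $F'$ is $\ell$-smooth, and $J=F'+G'$. A function $Y'$ for this pair thus gives $Y(v)=Y'(-v)$.

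We may therefore assume that $F$ is $K$-smooth and $J=F+G$. Then $U_*=\{u_*\}$. Replace $F$ by $F-\langle u_*,\cdot\rangle$, $G$ by $G+\langle u_*,\cdot\rangle$, and $v$ by $v+u_*$. This translates the iteration and leaves $J$ unchanged. After subtracting constants, we have
$$F,G\ge0,\qquad F=G=0\ \text{ and }\ \nabla F=0\ \text{ on }S_*,\qquad d(v)=\operatorname{dist}(v,S_*).$$
We will use the following inequality for convex $K$-smooth functions:
$$F(q')\ge F(q)+\langle\nabla F(q),q'-q\rangle+\tfrac1{2K}|\nabla F(q')-\nabla F(q)|^2. \tag{11}$$
It implies $|\nabla F|^2\le2KF$.

*Step 2: Definition of $Y$.* Put $M=4K$, $\theta=\alpha/M$ and $\Phi(p,q)=G(p)+F(q)$. Define
$$\mathcal E(v;p,q)=|v-p|^2+|v-p+M(p-q)|^2+4M\,\Phi(p,q),$$
$$E(v)=\min_{p,q}\mathcal E(v;p,q),\qquad Y(v)=\sqrt{d(v)^2+E(v)}.$$
The minimum exists because $\mathcal E$ is closed and coercive in $(p,q)$. Taking for $p=q$ the projection of $v$ onto $S_*$ shows that $E\le2d^2$, so $d\le Y\le\sqrt3d$.

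For fixed $(p,q)\in\operatorname{dom}\Phi$, the quantity $\sqrt{d^2+\mathcal E}$ is the norm of
$$\big(d(v),\ v-p,\ v-p+M(p-q),\ \sqrt{4M\Phi(p,q)}\big).$$
It is $\sqrt3$-Lipschitz in $v$, and so is its infimum $Y$.

*Step 3: A basic identity.* Fix $v$ and put
$$s=\operatorname{prox}_Gv,\qquad t=\operatorname{prox}_F(2s-v),\qquad b=v-s,\qquad a=2s-v-t.$$
Then $b\in\partial G(s)$ and $a=\nabla F(t)$. With $w=s-t=a+b$, the next iterate is $v^+:=\mathcal Tv=v-\alpha w$.

Since $s-a=v-w$, we have for all $p,q$
$$\langle b,s-p\rangle+\langle a,t-q\rangle=\langle w,v-p\rangle-|w|^2+\langle a,p-q\rangle.$$
Expanding $|v^+-p|^2$ therefore gives
$$|v^+-p|^2-|v-p|^2=-\alpha(2-\alpha)|w|^2+2\alpha\langle a,p-q\rangle-2\alpha\big(\langle b,s-p\rangle+\langle a,t-q\rangle\big). \tag{12}$$
Note that $\alpha(2-\alpha)\ge\alpha/K=4\theta$.

First take for $p=q$ the projection of $v$ onto $S_*$. Convexity gives $\langle b,s-p\rangle\ge G(s)$, and (11) gives $\langle a,t-p\rangle\ge F(t)+|a|^2/(2K)$. Hence
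$$d(v^+)^2-d(v)^2\le-4\theta|w|^2-4\theta|a|^2-2\alpha\Phi(s,t). \tag{13}$$

*Step 4: The moving average.* Now let $(p,q)$ attain $E(v)$, and define
$$(p^+,q^+)=\frac{(p,q)+\theta(s,t)}{1+\theta},\qquad\Phi^+=\Phi(p^+,q^+).$$
Convexity gives $(1+\theta)\Phi^+\le\Phi(p,q)+\theta\Phi(s,t)$, that is,
$$4M\big(\Phi^+-\Phi(p,q)\big)\le4\alpha\big(\Phi(s,t)-\Phi^+\big). \tag{14}$$

Introduce the vectors
$$y=s-p^+,\qquad e=v^+-s=-a+(1-\alpha)w,$$
$$h=v-p+M(p-q),\qquad h^+=v^+-p^++M(p^+-q^+).$$
They satisfy
$$p^+-p=\theta y,\qquad v-p^+=y+b,\qquad v^+-p^+=y+e,\qquad M(p^+-q^+)=h^+-y-e.$$
Moreover, $(p^+-q^+)-(p-q)=\theta\big(w-(p^+-q^+)\big)$ and $M\theta=\alpha$, so
$$h^+-h=-\alpha w-\theta y+\alpha w-\theta M(p^+-q^+)=-\theta(h^+-e).$$
The elementary inequality $|X'|^2-|X|^2\le2\langle X',X'-X\rangle$ now yields
$$|v-p^+|^2-|v-p|^2\le-2\theta\langle y+b,y\rangle, \tag{15}$$
$$|h^+|^2-|h|^2\le-2\theta\langle h^+,h^+-e\rangle. \tag{16}$$
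Finally, (12) at $(p^+,q^+)$ and the subgradient inequality for $\Phi$ give
$$|v^+-p^+|^2-|v-p^+|^2\le-4\theta|w|^2+2\theta\langle a,h^+-y-e\rangle-2\alpha\big(\Phi(s,t)-\Phi^+\big). \tag{17}$$

*Step 5: Dissipation.* Add (13)–(17). The terms containing $\Phi(s,t)$ cancel. Using $a+b=w$ and $a+e=(1-\alpha)w$, we obtain
$$d(v^+)^2+\mathcal E(v^+;p^+,q^+)-Y(v)^2\le-2\alpha\Phi^+-\theta Q,$$
where
$$Q=8|w|^2+2|a|^2+2|y|^2+2|h^+|^2+2\langle w,y\rangle+2(1-\alpha)\langle w,a-h^+\rangle.$$
We use $|1-\alpha|\le1$ and apply $2|w||X|\le2|w|^2+\frac12|X|^2$ for $X=y,a,h^+$. This gives
$$Q\ge2|w|^2+\tfrac32\big(|a|^2+|y|^2+|h^+|^2\big)\ge\tfrac12|v^+-p^+|^2+\tfrac12|h^+|^2,$$
where the last step uses $|y-a+(1-\alpha)w|^2\le3(|y|^2+|a|^2+|w|^2)$.

Since $2\alpha=\frac\theta2\cdot4M$, we conclude that
$$d(v^+)^2+\big(1+\tfrac\theta2\big)\mathcal E(v^+;p^+,q^+)\le Y(v)^2.$$
As $E(v^+)\le\mathcal E(v^+;p^+,q^+)$, this proves (9) with $\gamma:=E(v^+)/(2M)=E(v^+)/(8K)$.

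*Step 6: The approximate minimizer.* Let $(\bar p,\bar q)$ attain $E(v^+)$. Smoothness and Young's inequality give
$$F(\bar p)\le F(\bar q)+\tfrac1{2K}|\nabla F(\bar q)|^2+K|\bar p-\bar q|^2\le2F(\bar q)+K|\bar p-\bar q|^2.$$
Hence
$$2MJ(\bar p)\le4M\Phi(\bar p,\bar q)+\tfrac12|M(\bar p-\bar q)|^2\le E(v^+).$$
The last inequality holds because $M(\bar p-\bar q)$ is the difference of the two vectors whose squared norms appear in $\mathcal E$. Thus $J(\bar p)\le\gamma$.

We also have $d(v^+)\le\operatorname{dist}(\bar p,S_*)+\sqrt{E(v^+)}$. The triangle inequality in $\mathbb R^2$ then gives
$$Y(v^+)\le\operatorname{dist}(\bar p,S_*)+\sqrt{2E(v^+)}=\operatorname{dist}(\bar p,S_*)+4\sqrt{K\gamma}.$$
This is (10) for the point $\bar p$. ∎

## C Proofs of the Upper Bounds

We start with a form of Ekeland's principle (Ekeland, 1974).

**Lemma C.1.** *For all $p\in\operatorname{dom}J$ and $\delta>0$,*
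$$\operatorname{dist}(p,\arg\min J)\le\omega_J(\delta)+\frac{J(p)-\min J}{\delta}.$$

**Proof.** The closed coercive function $J+\delta|\cdot-p|$ has a minimizer $p'$. The set $\partial J(p')$ contains a vector of norm at most $\delta$, and $\delta|p'-p|\le J(p)-\min J$. The claim follows from the triangle inequality. ∎

**Proof of Thm. 4.1.** We use repeatedly that $K\ge1/(2-\alpha)\ge\max\{\alpha,\frac12\}$. Since $5\sqrt3\le9$, Prop. 3.3 and Thm. B.1 give, for $j\ge1$,
$$Y(v_1)\le\sqrt6D_0+9\alpha\Delta,\qquad Y(v_{j+1})\le Y(\mathcal Tv_j)+9\alpha\Delta,\qquad D_j\le Y(v_j)+6\Delta. \tag{18}$$

*Proof of (5).* Fix $\delta>0$ such that $\Omega:=\omega_J(\delta)+4K\delta$ is finite. We claim that, for every $v$,
$$Y(\mathcal Tv)\le\max\{Y(v)-\alpha\delta/9,\ 2\Omega\}. \tag{19}$$
Write $Y_+=Y(\mathcal Tv)$. From (10), Lemma C.1 and $4\sqrt{K\gamma}\le4K\delta+\gamma/\delta$, we get $Y_+\le\Omega+2\gamma/\delta$. If $Y_+>2\Omega$, it follows that $\gamma\ge\delta Y_+/4$ and $Y_+\ge8\alpha\delta$. Then (9) gives
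$$Y(v)^2\ge Y_+^2+\frac{\alpha\delta}4Y_+\ge\Big(Y_++\frac{\alpha\delta}9\Big)^2,$$
which proves (19).

Put $Z_j=Y(v_j)-9\alpha\Delta$. By (18) and (19),
$$Z_1\le\sqrt6D_0,\qquad Z_{j+1}\le\max\Big\{Z_j-\frac{\alpha(\delta-81\Delta)}9,\ 2\Omega\Big\}. \tag{20}$$
Now fix $k$. If $\omega_J(\delta_k)=\infty$, there is nothing to prove. If $\delta_k=0$, then $D_0=\Delta=0$, and (9) and (18) give $D_{k+1}=0$. Otherwise take $\delta=\delta_k$. The decrement in (20) equals $23D_0/(9k)\ge\sqrt6D_0/k$, so $Z_{k+1}\le2\Omega$. Therefore
$$D_{k+1}\le2\omega_J(\delta_k)+8K\delta_k+(9\alpha+6)\Delta.$$
The last term is at most $21K\Delta\le K\delta_k$, which proves (5).

*Proof of (6).* Quadratic growth gives $\operatorname{dist}(p,\arg\min J)\le\sqrt{2\gamma/\mu}$ in (10). Hence $Y_+^2\le(4+\sqrt2)^2\bar K\gamma\le30\bar K\gamma$. With $\lambda=\alpha/(30\bar K)\le1/30$, inequality (9) yields
$$Y(\mathcal Tv)\le(1+\lambda)^{-1/2}Y(v)\le\Big(1-\frac\lambda2+\frac{3\lambda^2}8\Big)Y(v)\le\tau Y(v),\qquad\tau=1-\frac\alpha{62\bar K}.$$
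Unrolling (18) gives $D_k\le\sqrt6\,\tau^{k-1}D_0+558\bar K\Delta+6\Delta$. Since $\sqrt6/\tau\le3$ and $6\le12\bar K$, (6) follows. ∎

**Proof of Cor. 2.1.** Take $f(x)=\sum_if^i(x^i)$, $A=I$, $B=-\mathbf 1\otimes I$, $c=0$ and $\alpha=1$. Case (a) holds with $\ell=L/\rho$, and the sum rule at $z_*$ provides a saddle point. The iteration of Sec. 2 is (4) with
$$\hat s^r_k=\hat s^u_k=-(\hat z^1_k,\dots,\hat z^N_k),\qquad\hat u^s_k=u_k+\mathbf 1\otimes(\hat\zeta_k-\zeta_k),$$
and all other copies exact. Thus $\Delta=\sqrt N(\Delta^z+\Delta^\zeta)$ and $D_k=\sqrt N\bar D_k$.

We have $J(Bz)=N\phi(z)/\rho$, and $J=\infty$ outside the range of $B$. Since $B/\sqrt N$ is an isometry, $\omega_J(\sqrt N\delta)=\sqrt N\,\omega_\phi(\rho\delta)$. Likewise, $m$-quadratic growth of $\phi$ gives $\mu=m/\rho$. Both claims now follow from Thm. 4.1. ∎

**Proof of Prop. 4.3.** The function $F$ is $\hat m$-strongly convex and $\hat L$-smooth, with $\hat m=\kappa^{-1/2-\epsilon}$ and $\hat L=\kappa^{1/2-\epsilon}$. For such a function, Giselsson and Boyd (2017, Thm. 1) show that $R_F$ has the Lipschitz constant
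$$\max\Big\{\frac{\hat L-1}{\hat L+1},\ \frac{1-\hat m}{1+\hat m}\Big\}=\frac{K_0-1}{K_0+1}.$$
Thus $\mathcal T$ contracts with factor $\tau_0=1-\alpha/(1+K_0)$, and (8) gives $d(v_1)\le\sqrt2\tau_0D_0+5\alpha\Delta$. By Prop. 3.3, $d(v_k)\le\sqrt2\tau_0^kD_0+5(1+K_0)\Delta$. Adding $6\Delta$ completes the proof. ∎

**Proof of point (iii).** Suppose that $\nu\in\partial J(p)$ with $|\nu|\le\delta$ and $\operatorname{dist}(p,S_*)\ge R$. Then $J(p)-\min J\le\delta\operatorname{dist}(p,S_*)$. On the segment from $p$ to its projection onto $S_*$, consider the point at distance $R$ from $S_*$. By convexity, its objective gap in (1) is at most $\rho\delta R=L_A\delta^2$, which contradicts the choice of $R$. Hence $\omega_J(\delta)\le R$. Since $K=R/\delta$, (7) gives $D_\infty(\Delta)\le2R+9R$. ∎

**Proof of point (iv).** Fix $R>0$. The set $\{\operatorname{dist}(\cdot,\arg\min J)=R\}$ is compact, so $J-\min J\ge c_R$ on it for some $c_R>0$. By convexity, all subgradients at points of distance at least $R$ have norm at least $c_R/R$. Hence $\omega_J(\delta)\to0$ as $\delta\to0$.

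The estimates for step $j$ in App. A involve only errors with indices $j-1,j,j+1$. For any small $\Delta>0$, the recursion in (20) with $\delta=82\Delta$ therefore holds for all large $j$. It gives $\limsup_kD_k\le2\omega_J(82\Delta)+738K\Delta$. Let $\Delta\to0$. ∎

## D Proof of the Lower Bounds

**Lemma D.1.** *Let $-u_0\in\partial G(s_0)$ and $w_0=s_0-\operatorname{prox}_F(s_0+u_0)$.*

1. *If $|w_0|\le\Delta$, there are errors of level $\Delta$ for which $\xi_k=\xi_0$ for all $k$. If $A$ is invertible, they arise in a run of the event-based protocol without losses or resets.*
2. *Without errors, $|\xi_k-\xi_0|\le\alpha k|w_0|$ for all $k$.*

**Proof.** For the first claim, let $\hat r^s_k=\hat r^u_k=c-s_0$ for all $k\ge1$, and let the other copies be exact. If $\xi_k=\xi_0$, then (4) gives
$$r_{k+1}=c-s_0+w_0,\qquad s_{k+1}=\operatorname{prox}_G(s_0-u_0)=s_0,\qquad u_{k+1}=u_0.$$
So the state is constant and the nonzero errors have norm $|w_0|$. If $A$ is invertible, start from $x_0=A^{-1}(c-s_0)$, with threshold $\Delta$ for $r$ and threshold zero for $s$ and $u$. No threshold is ever exceeded, and the protocol produces exactly these copies.

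For the second claim, $\operatorname{prox}_Gv_0=s_0$, so $v_k=\mathcal T^kv_0$ and $\xi_k=\Lambda(v_k)$ for all $k\ge0$. Since $\mathcal T$ and $\Lambda$ are nonexpansive, $|\xi_k-\xi_0|\le k|v_1-v_0|=\alpha k|w_0|$. ∎

**Proof of Thm. 4.2.** The upper bound in (7) follows from (5), because $\delta_k\le82\Delta$ for large $k$.

For the lower bounds, let $\nu\in\partial J(p)$. We construct an initial state as in Lemma D.1 with
$$|w_0|\le|\nu|,\qquad D_0\ge\operatorname{dist}(p,\arg\min J). \tag{21}$$

- In case (a), put $s_0=p$ and write $\nu=\nabla F(s_0)-u_0$ with $-u_0\in\partial G(s_0)$. Since $s_0=\operatorname{prox}_F(s_0+\nabla F(s_0))$, nonexpansiveness gives (21).
- In case (b), put $u_0=p$ and write $\nu=\nabla F^*(u_0)-s_0$ with $s_0\in\partial G^*(-u_0)$, that is, $-u_0\in\partial G(s_0)$. We have $w_0=\operatorname{prox}_{F^*}(u_0+s_0)-u_0$ and $u_0=\operatorname{prox}_{F^*}(u_0+\nabla F^*(u_0))$, which again gives (21).

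Applying the first part of Lemma D.1 to all pairs $(p,\nu)$ with $|\nu|\le\Delta$ shows that $D_\infty(\Delta)\ge\omega_J(\Delta)$.

Next, suppose that $\omega_J(\delta)\le\Gamma\delta$ for all $\delta>0$. Minimizing over $\delta$ in Lemma C.1 gives
$$\operatorname{dist}(p,\arg\min J)^2\le4\Gamma\big(J(p)-\min J\big),$$
so $\Gamma\ge1/(2\mu_*)$. This implication is well known (see Drusvyatskiy and Lewis, 2018). Together with the lower bound in (7), it proves $\sup_\Delta D_\infty(\Delta)/\Delta\ge1/(2\mu_*)$.

Finally, suppose that $D_n\le D_0/2$ for all error-free runs. The second part of Lemma D.1 and (21) give $D_0\le D_0/2+\alpha n|\nu|$. Hence $\omega_J(\delta)\le2\alpha n\delta$ for all $\delta>0$, and therefore $n\ge1/(4\alpha\mu_*)$. ∎
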